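# The Recanting Core: A Graphical Criterion for Path-Specific Effects That No Regular Data Can Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation questions are often formalized as path-specific effects. The recanting district criterion (Shpitser, 2013) says when such an effect is identified from interventional distributions in every model with a given causal diagram. When the criterion fails, it guarantees only that *some* data fail to identify the effect. The investigator's own data may still succeed, for instance because an interaction is absent. We determine when this can happen. We call data regular if they can be generated with all conditional probabilities, given observed and hidden parents, bounded away from zero. Two deletion rules reduce the diagram to a *recanting core*. If the core is empty, some regular data identify the effect. If it is not, no regular data do, and we give an explicit lower bound on the width of the identified set. The second statement requires enough states for variables that enter the effect in several counterfactual versions. Without this requirement the problem is NP-hard. The criterion extends to observational data and to arbitrary collections of experiments, and the lower bound extends to continuous variables.

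---

Once a treatment is known to affect an outcome, investigators usually ask how it does so. Natural direct and indirect effects (Robins & Greenland, 1992; Pearl, 2001) divide the effect between two groups of causal pathways, and path-specific effects allow any division. These quantities combine several hypothetical worlds, so even a complete set of experiments may fail to determine them.

Avin, Shpitser and Pearl (2005) located the obstacle in diagrams without hidden variables. Shpitser (2013) allowed hidden variables and several treatments. He showed that a path-specific effect is a function of the interventional distributions exactly when there is no recanting district. Complete criteria are now also known for conditional path-specific effects (Malinsky, Shpitser & Richardson, 2019) and for nested counterfactuals under arbitrary collections of experiments (Correa, Lee & Bareinboim, 2021). Kivva, Mokhtarian, Etesami and Kiyavash (2022) clarified the role of positivity in results of this type.

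The negative half of each criterion is existential: two models agree on the data and disagree on the effect. It says nothing about the data actually collected. This matters, because an effect with a recanting district can be identified by data satisfying a testable no-interaction condition (Tchetgen Tchetgen & VanderWeele, 2014). Causal hierarchy theorems (Bareinboim, Correa, Ibeling & Icard, 2022; Ibeling & Icard, 2021) show that experiments rarely determine counterfactuals, but do not classify effects in a given diagram. Bounding methods (Miles, Kanki, Meloni & Tchetgen Tchetgen, 2017; Zhang, Tian & Bareinboim, 2022; Levis & Bonvini, 2026) compute the remaining uncertainty for one data distribution at a time.

This paper has two aims. The first is to strengthen the recanting district criterion by characterizing the effects for which "some data fail" can be replaced by "all regular data fail." For these effects, no restriction on the interventional distributions can restore identification at regular data. The second is to quantify the failure and to show how far the hypotheses can be relaxed. To our knowledge, no graphical criterion for this property has been published.

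We borrow response functions from Balke and Pearl (1994) and the district calculus from Tian and Pearl (2002). Our copies and conflicts are versions of the counterfactual ancestors and inconsistent factors of Correa et al. (2021). Parity constructions appear in Shpitser and Pearl (2006) and Shpitser (2013), and perturbations along bidirected-connected sets appear in Evans (2018). What is new is the core, and a way of planting a counterexample inside any given regular data without changing those data.

Section 1 gives a motivating example, and Section 2 fixes definitions. Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 1. Recanting Districts and the Data at Hand

Consider the diagram with arrows $A\to L\to M\to Y$, $A\to M$, $A\to Y$ and $L\to Y$. Let treatment be active along $A\to Y$ and $A\to L\to Y$ only. The relevant counterfactual is $Y(a,L(a),M(a',L(a')))$, and its mean is

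$$\sum_{l,l'}P(L(a)=l,\,L(a')=l')\,\gamma(l,l'),\qquad \gamma(l,l')=\sum_m E[Y\mid a,l,m]\,p(m\mid a',l').$$

No experiment measures $L(a)$ and $L(a')$ together, and $\{L\}$ is a recanting district. But if $E[Y\mid a,l,m]$ is additive in $l$ and $m$, then $\gamma$ is additive. The mean then depends only on the two marginal laws and is identified (Tchetgen Tchetgen & VanderWeele, 2014).

Now add a hidden common cause, either of $L$ and $Y$ or of $M$ and $Y$. In both cases the outcome belongs to a recanting district, and existing criteria give the same verdict. We will see that the two cases differ. Some regular data identify the effect in the first, and none do in the second.

## 2. Models, Data and Path-Specific Effects

### 2.1 Regular Data

Let $\mathcal G$ be an acyclic directed mixed graph with vertex set $V$. Its hidden variables are independent, have no parents, and have specified sets of children. Their ranges are unrestricted. Two vertices are joined by a bidirected edge when they share a hidden parent. The *districts* of an induced subgraph $\mathcal G_W$ are its bidirected-connected components.

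Unless stated otherwise, each vertex $v$ has a finite state space $\mathcal X_v$ with at least two elements, and $\lambda_v$ is the uniform law on it. A *model* gives each $v$ a random response function $R_v:\mathcal X_{\mathrm{pa}(v)}\to\mathcal X_v$. This function is determined by the hidden parents of $v$ and by independent private noise. Write $p_v(\cdot\mid z,u)$ for the law of $R_v(z)$ given hidden values $u$.

Until Section 3.3, the *data* are all interventional distributions, including the observational one. The *identified set* of a quantity consists of its values over all models that generate the data. The data *identify* the quantity if this set is a single point.

**Definition 1 (regular data).** Data are *$\varepsilon$-regular* if they are generated by some model with $p_v(\cdot\mid z,u)\ge\varepsilon\lambda_v$ for all $v,z,u$. They are *regular* if this holds for some $\varepsilon>0$.

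For example, every Bayesian network with finite hidden variables and positive probability tables generates regular data. Regularity is a property of the data. The other models that generate them are not restricted.

### 2.2 Copies

Let $A$ and $Y$ be disjoint sets of treatments and outcomes. Each treatment has an active value and a different baseline value. A directed path is *proper* if it meets $A$ in its first vertex only. Let $\pi$ be a set of proper paths from $A$ to $Y$. Let $V^*$ be the set of vertices with a directed path to $Y$ that avoids $A$. Paths of length zero are allowed.

Take $v\in V^*\cup A$, and a directed path $\rho$ from $v$ to $Y$ with no treatment after its first vertex. Let $\pi_\rho$ be the set of proper paths $\sigma$ from $A$ to $v$ such that $\sigma\rho\in\pi$. We call the pair $(v,\pi_\rho)$ a *copy* of $v$. It is the version of $v$ transmitted along $\rho$.

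A copy of a treatment takes the active value if $\rho\in\pi$, and the baseline value otherwise. For $v\in V^*$, the *parents* of $(v,\pi_\rho)$ are the copies $(u,\pi_{u\rho})$ with $u\in\mathrm{pa}(v)$. Here $\pi_{u\rho}$ consists of the paths that lie in $\pi_\rho$ once extended by $u\to v$. Thus a copy determines its parents and is determined by them. Its value is $R_v$ applied to their values.

The path of length zero at $v\in Y$ gives the *outcome copy* of $v$. The outcome copies form the usual path-specific counterfactual $Y(\pi)$. We fix any value $y$ and study

$$\psi=P(Y(\pi)=y).$$

A vertex of $V^*$ is *split* if it has more than one copy. In Section 1, $L$ is split. No vertex is split exactly when membership in $\pi$ depends only on the first edge of a path. This is the edge-consistent case of Shpitser and Tchetgen Tchetgen (2016), and it includes total effects.

## 3. The Recanting Core

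### 3.1 Interventional Data

Below, sets of copies contain only copies of vertices in $V^*$. For such a set $B$, let $W(B)$ be the set of vertices with a copy in $B$.

**Definition 2 (recanting in a set).** Let $D$ be a district of $\mathcal G_{W(B)}$, and let $B_D$ be the copies in $B$ of members of $D$. Then $D$ *recants in $B$* if the parents of the copies in $B_D$ include two different copies of one vertex, possibly a treatment.

Some district recants in the set of all copies exactly when a recanting district exists in the sense of Shpitser (2013). We check this in Section A.2.

**Definition 3 (recanting core).** Start with the set $B$ of all copies, and apply the following rules as long as possible.

1. Delete a copy that is not an outcome copy and has no child in $B$.
2. Delete $B_D$, where $D$ is a district of $\mathcal G_{W(B)}$ that does not recant in $B$.

The set that remains is the *recanting core*.

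The core is the largest set to which neither rule applies, so the order of deletions is irrelevant. A vertex has at most $1+|\pi|$ copies, so the core can be computed in time polynomial in the sizes of $\mathcal G$ and $\pi$.

When no vertex is split, the core is nonempty exactly when some nonempty $W\subseteq V^*$ has two properties:

- Every vertex of $W$ has a directed path to $Y$ within $W$.
- Every district of $\mathcal G_W$ receives an active and a baseline arrow from a single treatment.

We say the core *has room* if every vertex with $n$ copies in it has at least $n+1$ states. We also accept $n$ states if two of those copies differ in a treatment parent. This condition is automatic when no vertex is split.

**Theorem 1 (recanting core criterion).**

*(a) If there is no recanting district, all data identify $\psi$. If there is one, some regular data do not.*

*(b) If the core is empty, some regular data identify $\psi$.*

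*(c) If the core is nonempty and has room, no regular data identify $\psi$.*

*In particular, when the core has room, $\psi$ is unidentified at all regular data if and only if the core is nonempty.*

Part (a) is the recanting district criterion, which we reprove along the way. Parts (b) and (c) divide its negative case in two.

Return to Section 1 and add $L\leftrightarrow Y$. Rule 2 deletes $M$, and Rule 1 then deletes $L(a')$. The district $\{L,Y\}$ now no longer recants, so the core is empty. With $M\leftrightarrow Y$ instead, neither rule applies, and the core is nonempty. It has room even for binary variables, since the two copies of $L$ differ in their treatment parent.

Shpitser (2013, Figure 5 of the arXiv version) gives two longitudinal examples of non-identification. In the first, the core is $\{L_1,L_2,M_2,Y\}$. In the second, it consists of $L_1,L_2,Y$ and two copies of $M_1$ that differ in their parent $A_0$. Both cores have room, so no regular data identify either effect.

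### 3.2 The Width of the Identified Set

In the next theorem, any variable may instead have a standard Borel state space with a non-atomic reference probability $\lambda_v$. Such a variable always has room. The target is $\psi=P(Y(\pi)\in\prod_{v\in Y}E_v)$. Here $E_v=\{y_v\}$ for a finite outcome, and $0<\lambda_v(E_v)<1$ otherwise.

**Theorem 2 (uniform ambiguity).** *Suppose the core $B$ is nonempty and has room, and put $W=W(B)$. For all $\varepsilon$-regular data, the identified set of $\psi$ contains an interval of length*

$$2^{1-|B|}\,(\varepsilon\beta/2)^{|W\cup Y|}.$$

*The constant $\beta>0$ depends only on the core, the reference measures and the sets $E_v$. For finite variables one can take $\beta=1/\max_v|\mathcal X_v|$. The interval is attained by models that satisfy Definition 1 with $\varepsilon/2$.*

**Corollary 3 (mean difference scale).** *Suppose in addition that $Y$ is a single outcome with finitely many real values. Then the identified set of $E[Y(\pi)]-E[Y(a')]$, where $a'$ is the baseline, contains an interval of length*

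$$(\max\mathcal X_Y-\min\mathcal X_Y)\,2^{1-|B|}(\varepsilon\beta/2)^{|W|}.$$

### 3.3 Observational Data and Limited Experiments

A *design* $\mathcal Z$ is a collection of subsets of $V$. Its data are the laws $p(x_{V\setminus Z}\mid\mathrm{do}(x_Z))$ for all $Z\in\mathcal Z$ and all $x_Z$. Observational data correspond to $\mathcal Z=\{\emptyset\}$.

A vertex is *sterile* in $S$ if it belongs to $S$ and has no child in $S$. The *accessible* sets are obtained from the sets $V\setminus Z$ by repeatedly deleting a sterile vertex or passing to a district. A nonempty, bidirected-connected accessible set is *intrinsic* (compare Evans, 2018).

Restrict Rule 2 to districts that are intrinsic and do not recant. Apply the rules in any order, and call the result a *$\mathcal Z$-core*.

**Theorem 4.** *Let all variables be finite, and let the data be those of a design $\mathcal Z$.*

*(a) If every district of $\mathcal G_{V^*}$ is intrinsic and none is recanting, all strictly positive data identify $\psi$. Otherwise some regular data do not.*

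*(b) If a $\mathcal Z$-core is empty, some regular data identify $\psi$.*

*(c) If a $\mathcal Z$-core is nonempty and has room, no regular data identify $\psi$.*

The dichotomy in (a) is known (Shpitser, 2013; Correa et al., 2021). Taking $\pi$ to be all proper paths, (b) and (c) give a complete criterion for total effects with any finite state spaces. For example, observational data fail in general to identify the effect of $A$ on $Y$ in each of the following diagrams:

- For $A\to Y$ with $A\leftrightarrow Y$, the core is $\{Y\}$.
- For $A\to M\to Y$ with $A\leftrightarrow M$, the core is empty.

### 3.4 The Role of the Hypotheses

We return to the case where all interventional distributions are available. The room condition cannot be dropped. Unless $\mathrm P=\mathrm{NP}$, no efficient criterion covers all state spaces.

**Theorem 5.** *For every $k\ge2$ there is an effect with a nonempty core that some regular data identify. Its only split vertex has $k$ states and $k+1$ copies. Moreover, it is NP-hard to decide whether an effect is unidentified at all regular data, even with one ternary variable and all others binary.*

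Nor can regularity be weakened to strict positivity of the data. Take binary variables with arrows $L\to M$, $A\to Y_1$ and $A\to Y_2$, and one hidden parent of $L,M,Y_1,Y_2$. Let $\pi=\{A\to Y_1\}$, so that the core is $\{Y_1,Y_2\}$. Let $A,L,M(0),M(1),Y_1(a'),Y_2(a)$ be independent fair bits, and set $Y_1(a)=Y_2(a')=M(1-L)$.

Every interventional distribution is strictly positive. Yet any model with these data satisfies, for $l=0,1$,

$$P(Y_1(a)=M(l),\,L\ne l)=P(Y_1(a)=M(l))-P(Y_1(a)=M(l),\,L=l)=\tfrac34-\tfrac14=P(L\neq l).$$

Hence $Y_1(a)=M(1-L)$ almost surely, and the same argument applies to $Y_2(a')$. The law of $Y(\pi)$ is therefore identified.

Such exceptions occur only where the diagram's inequality constraints are tight. To state this, let $\theta$ be the vector of interventional probabilities defined in Section A.1, which parameterizes the data.

**Proposition 6.** *For finite variables, interventional data are regular if and only if $\theta$ lies in the interior of the set of values attained by models.*

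## 4. Conclusions

Path-specific effects whose cores have room fall into three classes: those identified by all regular data, by some, and by none. The recanting district criterion separates the first class from the others, and the recanting core separates the third. In the middle class it makes sense to look for a testable identifying condition. In the third, an investigator with regular data must report bounds or make an assumption that those data cannot check.

Three limits should be noted. We do not classify nonempty cores without room, and Theorem 5 shows that this is a hard problem. For continuous variables we prove only the negative direction. Finally, we do not claim that the bound in Theorem 2 is sharp.

---

# Appendix

We first record facts about the data and the deletion rules. We then treat empty cores, build the perturbations used for nonempty cores, and finish the remaining proofs. We work with a general design. When all experiments are available, every nonempty bidirected-connected set is intrinsic, so Theorem 1 is proved together with Theorem 4. Variables are finite except in Sections A.4 and A.5. Throughout, $h$ is the indicator of the event that defines $\psi$. It depends only on $R_{V^*}$.

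## A.1 Notation and District Factors

For $S\subseteq V$ and $x\in\mathcal X_{S\cup\mathrm{pa}(S)}$, put

$$Q_S(x)=P\big(R_v(x_{\mathrm{pa}(v)})=x_v\text{ for all }v\in S\big).$$

This is the probability of $x_S$ under an intervention on $V\setminus S$. The data of a design are the functions $Q_{V\setminus Z}$. Different districts of $\mathcal G_S$ have independent response functions. Therefore

$$Q_S=\prod_{D\text{ district of }\mathcal G_S}Q_D,\qquad \sum_{x_v}Q_S=Q_{S\setminus\{v\}}\quad\text{for }v\text{ sterile in }S.\tag{1}$$

Fix a reference state $0_v$ for each vertex. Call $x$ *reduced* for $S$ if $x_v\ne0_v$ whenever $v$ is sterile in $S$. Let $\theta$ list the numbers $Q_S(x)$ with $S$ intrinsic and $x$ reduced. These are essentially the parameters of Evans and Richardson (2019).

**Lemma 7.** *Strictly positive data determine $Q_S$ for every accessible $S$. Conversely, every such $Q_S(x)$, and hence the data, is a polynomial in $\theta$.*

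*Proof.* The first claim follows Tian and Pearl (2002). All the $Q_S$ involved are positive, and deletion of a sterile vertex is covered by (1). Let $D$ be a district of an accessible set $S$, and fix a topological order. Initial segments of $S$ are reached by deleting sterile vertices. For $v\in D$, factorization gives $Q_{S_{\le v}}/Q_{S_{<v}}=Q_{D_{\le v}}/Q_{D_{<v}}$. The product over $v\in D$ telescopes to $Q_D$.

For the converse, use induction on $|S|$, and then on the number of sterile coordinates equal to $0_v$. The first identity in (1) reduces the claim to intrinsic sets. The second removes one such coordinate. ∎

## A.2 Properties of the Deletion Rules

In the definition of Shpitser (2013), a district $D$ of $\mathcal G_{V^*}$ is recanting if one treatment starts two proper paths to $Y$ whose second vertices lie in $D$, one path in $\pi$ and one not. Such a district receives both copies of that treatment, so it recants in the set of all copies.

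Conversely, suppose a district receives two copies of $u$. If $u\in A$, that district is recanting in Shpitser's sense. If $u\in V^*$, there are a path $\sigma$ from $A$ to $u$ and continuations $\rho,\rho'$ with $\sigma\rho\in\pi$ and $\sigma\rho'\notin\pi$. Then the district of the second vertex of $\sigma$ is recanting in his sense.

Next, let $B'$ be a set to which neither rule of Definition 3 applies, and let $B\supseteq B'$. Rule 1 applied to $B$ cannot delete a member of $B'$. A district of $\mathcal G_{W(B)}$ that meets $W(B')$ contains a district that recants in $B'$, so Rule 2 cannot either. Hence the recanting core is the largest such set.

We will often use one observation. If a member of $D$ has two copies in $B$, then $D$ recants in $B$, because different copies have different parents.

**Lemma 8.** *Let $B$ be the current set at any stage of the deletions, for any design, and let $W=W(B)$.*

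*(i) Suppose a copy $c'\notin B$ of $u\in V^*$ is a parent of a member of $B$. Then $u\notin W$, and no other copy of $u$ is a parent of a member of $B$.*

*(ii) The next step either leaves $W$ unchanged, removes a vertex sterile in $W$, or removes a district of $\mathcal G_W$.*

*(iii) If a district $C$ of $\mathcal G_W$ is not intrinsic, then no intrinsic $S$ satisfies $C\subseteq S\subseteq V^*$.*

*Proof.* (i) When $c'$ was deleted it still had a child, so Rule 2 deleted it. That step removed all remaining copies of $u$, so $u\notin W$. A second such parent would also have been deleted by Rule 2, and hence at the same step. The deleted district would then have recanted, a contradiction.

(ii) Suppose Rule 1 deletes the last copy of $u$, and $u$ has a child in $W$. Take a copy of that child in $B$. By (i), its parent at $u$ lies in $B$, and so is the copy being deleted. This contradicts Rule 1.

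(iii) Suppose such an $S$ exists. Let $V^*=W_0\supseteq\dots\supseteq W_m=W$ be the successive vertex sets. Let $S_i$ be the district of $\mathcal G_{S\cap W_i}$ containing $C$, so that $S_0=S$ and $S_m=C$. By (ii), either $S_{i+1}=S_i$, or $S_{i+1}$ is a district of $S_i$ with a sterile vertex removed. Thus every $S_i$ is intrinsic, including $C$. ∎

## A.3 Soundness: An Empty Core

A *valuation* $\xi$ assigns a state to every copy. Treatment copies receive their prescribed values, and outcome copies receive $y$. For a set $B$ of copies, let $\mathcal E_B(\xi)$ be the event that $R_v(\xi_{\mathrm{pa}(c)})=\xi_c$ for every $c\in B$, where $v$ is the vertex of $c$. Write $\mathcal X_c=\mathcal X_v$, and set

$$F(B)=\sum_\xi P(\mathcal E_B(\xi))\prod_{c\notin B}|\mathcal X_c|^{-1},$$

where the product is over copies of vertices in $V^*$. When $B$ contains all copies, $F(B)=\psi$.

Suppose $B$ is a stage of the deletions and $D$ does not recant in $B$. Each member of $D$ then has one copy in $B$, and $B_D$ reads one copy of each vertex in $\mathrm{pa}(D)$. By Lemma 8(i), when that vertex lies in $D$, the copy read is its copy in $B$. So $\xi$ determines a single assignment $x(\xi)$ to $D\cup\mathrm{pa}(D)$, and

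$$P(\mathcal E_B(\xi))=Q_D(x(\xi))\,P(\mathcal E_{B\setminus B_D}(\xi)).\tag{2}$$

If no district of $\mathcal G_{V^*}$ recants, (2) gives $\psi=\sum_\xi\prod_DQ_D(x(\xi))$. With all experiments, each factor is part of the data. For a general design, Lemma 7 supplies the intrinsic factors. This proves the first sentence of part (a) in Theorems 1 and 4.

For part (b), take the *uniform data*. These are generated when all variables are independent, uniform and unaffected by their parents, so they are regular. By Lemma 7, every model that generates them has $Q_D\equiv\prod_{v\in D}|\mathcal X_v|^{-1}$ for each intrinsic $D$.

In such a model, Rule 2 preserves $F$ by (2). Rule 1 also preserves $F$. Indeed, the deleted copy's value $\xi_c$ is summed freely and occurs only in its own equation, so

$$\sum_{\xi_c}P(\mathcal E_B(\xi))=P(\mathcal E_{B\setminus\{c\}}(\xi))=\sum_{\xi_c}|\mathcal X_c|^{-1}P(\mathcal E_{B\setminus\{c\}}(\xi)).$$

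If the core is empty, then $\psi=F(\emptyset)=\prod_{v\in Y}|\mathcal X_v|^{-1}$ in every model with these data. This proves (b). ∎

## A.4 Perturbing a Regular Model

Fix $\varepsilon$-regular data, and kernels $p_v$ as in Definition 1. A *device* $g$ consists of:

- a bidirected-connected set $C_g$ and a probability $\eta_g>0$;
- for each $v\in C_g$, a nonempty finite set of binary *switches*;
- for each setting of the switches of $v$, a response function for $v$, which may use private randomness but no hidden variable.

Let $q_{g,v}(\cdot\mid z)$ be the law of the output at $z$ when the switches are independent fair bits. A finite family of devices *fits* if $\sum_g\eta_gq_{g,v}(\cdot\mid z)\le\varepsilon\lambda_v$ for all $v$ and $z$.

Given a family that fits, each vertex privately chooses to run device $g$ with probability $\eta_g$. With the remaining probability it uses a *residual* response function. Given $u$, the residual output at $z$ has law proportional to $p_v(\cdot\mid z,u)-\sum_g\eta_gq_{g,v}(\cdot\mid z)$. Such a function exists because a probability kernel into a standard Borel space can be realized as a measurable function of its argument and a uniform variable (Kallenberg, 2002, Lemma 3.22).

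With independent fair switches, the kernels given the original hidden variables are still $p_v$. So the data are unchanged.

We now correlate the switches. Let $\chi_g$ be the product of $2s-1$ over all switches $s$ of $g$. For $t_g\in[-1,1]$, give these switches density $1+t_g\chi_g$ relative to the uniform law, independently across devices.

This law is compatible with $\mathcal G$. Choose a bidirected spanning tree of $C_g$. For each tree edge, append an independent fair sign to a hidden parent of its two endpoints. Let $\sigma_v$ be the product of the signs on the tree edges at $v$. At one chosen vertex, also multiply by a private sign with mean $t_g$. The product of $\sigma_v$ over a nonempty proper subset of $C_g$ has mean zero, since some tree edge leaves that subset. The product over all of $C_g$ has mean $t_g$. Finally, let $v$ draw its switches uniformly subject to $\prod(2s-1)=\sigma_v$. The resulting law has the required Fourier coefficients.

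We thus obtain models indexed by $t=(t_g)$. For any bounded function $f$ of the response functions,

$$E_tf=\sum_{\mathcal F}\Big(\prod_{g\in\mathcal F}t_g\Big)\,E_0\Big[f\prod_{g\in\mathcal F}\chi_g\Big],\tag{3}$$

where $\mathcal F$ ranges over sets of devices. A switch on which $f$ does not depend averages to zero. This has two consequences.

- The term for $\mathcal F$ receives contributions only from the event that, for each $g\in\mathcal F$, every vertex of $C_g$ runs $g$.
- If $f$ depends only on $R_S$, the term vanishes unless the sets $C_g$, $g\in\mathcal F$, are disjoint subsets of $S$.

Call a device *silent* if two conditions hold. First, each vertex consults at most one of its switches, selected by its input. Second, no $x\in\mathcal X_V$ supplies inputs at which all switches of the device are consulted.

**Lemma 9.** *No interventional distribution depends on the parameter of a silent device.*

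*Proof.* Fix an intervention, and condition on everything except the switches of $g$ and the signs used to generate them. Evaluate the vertices in topological order. This is a decision tree in the switches, and no branch queries all of them. Its leaves therefore partition the switch settings into subcubes of positive dimension. On each subcube the observed values are constant and $\chi_g$ sums to zero. So their law does not depend on $t_g$. ∎

## A.5 Completeness: A Nonempty Core

Let $B$ be a nonempty core, for any design, and let $W=W(B)$. Every copy in $B$ has a directed path within $B$ to an outcome copy. If $v\in Y\cap W$, its outcome copy is in $B$.

Group the copies in $B$ of each vertex according to their treatment parents. A *marking* gives each copy $c\in B$ of $v$ a *cell* $K_c\subseteq\mathcal X_v$, and gives each group a *spare cell*. All cells have positive $\lambda_v$-measure, and an outcome copy has cell $E_v$.

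The *box* of $c$ is the set of inputs $z\in\mathcal X_{\mathrm{pa}(v)}$ such that:

- each treatment coordinate has the value of the corresponding parent of $c$;
- each coordinate whose parent copy $c'$ lies in $B$ belongs to $K_{c'}$.

The other coordinates are unrestricted. A marking is *proper* if the following hold.

1. Within each group, the cells and the spare cell are pairwise disjoint.
2. Different copies in $B$ of a vertex have disjoint boxes.
3. If a district $C$ recants in $B$, no $x\in\mathcal X_V$ supplies an input in the box of every copy in $B_C$.

**Lemma 10.** *A core with room has a proper marking. For finite variables its cells can be taken to be single states.*

*Proof.* Give the copies of each vertex pairwise disjoint cells. If they form one group, there is room for a further disjoint cell to serve as the spare. If they form several groups, each group can use a cell from another group. This gives condition 1.

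By Lemma 8(i), two different copies of a vertex that are both parents of members of $B$ are either treatment copies or both in $B$. In either case they confine that coordinate to disjoint sets. Conditions 2 and 3 follow. ∎

Fix a proper marking. Let $\beta$ be the least measure of a cell or a set $E_v$, and put $\eta=\varepsilon\beta/2$. For each district $C$ of $\mathcal G_W$, define a device on $C$ with probability $\eta$ and one switch $s_c$ for each $c\in B_C$. On input $z$, a vertex $v$ running this device acts as follows.

- If $z$ is in the box of a copy $c$ of $v$ and $s_c=1$, it outputs a private draw from $\lambda_v(\cdot\mid K_c)$.
- Otherwise it outputs a private draw from $\lambda_v$ conditioned on a spare cell. It uses the spare cell of the group matching the treatment coordinates of $z$, or any spare cell if no group matches.

Condition 2 makes this well defined. By condition 3, the device is silent if $C$ recants in $B$.

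Give each $v\in Y\setminus W$ an auxiliary device with probability $\eta$. It ignores its input and its switch, and outputs a draw from $\lambda_v(\cdot\mid E_v)$. Its parameter is held at zero. Together, these devices use at most $\varepsilon\lambda_v/2$ at each vertex.

Let $t_1,\dots,t_k$ be the parameters of the district devices. By (3), $\psi$ is affine in each of them. Let $T$ be the coefficient of $t_1\cdots t_k$.

**Lemma 11.** *$T\ge2^{-|B|}\eta^{|W\cup Y|}$. This holds for any residual response functions, and in the presence of further devices with parameter zero.*

*Proof.* We have $T=E_0[h\prod_{c\in B}(2s_c-1)]$. Only the event that every vertex of $W$ runs its district device contributes. On this event, the input of $c\in B$ always has the treatment coordinates of its own group. By condition 1,

> the value of $c$ lies in $K_c$ if and only if $s_c=1$ and the input of $c$ lies in its box.

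Suppose $h=1$. Then every outcome copy in $B$ lies in its cell. If a copy in $B$ lies in its cell, so do its parents in $B$. Every member of $B$ leads to an outcome copy within $B$, so all of them lie in their cells, and all switches are on. Hence the integrand is never negative on this event.

Conversely, suppose all switches are on. Induction in topological order puts every member of $B$ in its cell. If each vertex of $Y\setminus W$ also runs its auxiliary device, then $h=1$. These choices and switch settings together have probability $2^{-|B|}\eta^{|W\cup Y|}$. ∎

*Proof of Theorem 2 and Theorem 1(c).* With all experiments available, every district of the core recants in it. So all district devices are silent. By Lemma 9, every $t\in[-1,1]^k$ gives a model that generates the original data. The residual part of each kernel is at least $\varepsilon\lambda_v/2$, which gives the stated regularity. Moreover,

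$$T=2^{-k}\sum_{t\in\{-1,1\}^k}t_1\cdots t_k\,\psi(t)\le\tfrac12\big(\max\psi-\min\psi\big).$$

The range of $\psi$ on the cube is an interval, and Lemma 11 gives its required length. ∎

*Proof of Corollary 3.* The outcome has one copy, and that copy lies in the core. Choose its largest value as its cell and its smallest value as the spare. When $Y$ runs its device, $Y(\pi)=\min\mathcal X_Y+(\max\mathcal X_Y-\min\mathcal X_Y)h$. So the coefficient of $t_1\cdots t_k$ in $E[Y(\pi)]$ is $(\max\mathcal X_Y-\min\mathcal X_Y)T$. The data determine $E[Y(a')]$, and the preceding argument applies. ∎

## A.6 General Designs

A device on a district that does not recant may change the data. We cancel this change with devices whose parameters do not affect $\psi$.

For an intrinsic $S$ and a reduced $x$, define a device $(S,x)$ with one switch per vertex of $S$. Put $o_v=0_v$ if $v$ is sterile in $S$. Otherwise choose any $o_v\ne x_v$. Vertex $v$ outputs $x_v$ if its switch is on and its input is $x_{\mathrm{pa}(v)}$. In all other cases it outputs $o_v$. All these devices have a common small probability $\eta'$.

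By (3), for reduced $x'$ the coefficient of $t_{S,x}$ in $Q_S(x')$ is

$$(\eta'/2)^{|S|}\prod_{v\in S}\mathbf 1[x'_{\mathrm{pa}(v)}=x_{\mathrm{pa}(v)}]\,\big(\mathbf 1[x'_v=x_v]-\mathbf 1[x'_v=o_v]\big)=(\eta'/2)^{|S|}\,\mathbf 1[x'=x].\tag{4}$$

To see the equality, note that the first indicators force $x'=x$ on $\mathrm{pa}(S)$, which includes all nonsterile vertices. At a sterile vertex $x'_v\neq o_v$, because $x'$ is reduced.

**Lemma 12.** *Consider devices on subsets of $V^*$ that together use at most $\varepsilon\lambda_v/2$ at each vertex. Suppose each device whose parameter is varied is silent, or is supported on a set contained in no intrinsic subset of $V^*$. Add the devices $(S,x)$ for all intrinsic $S\not\subseteq V^*$, with $\eta'$ small enough that the family fits. Then, for all sufficiently small values of the original parameters, the added parameters can be chosen so that the data are unchanged. The added parameters do not affect $\psi$.*

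*Proof.* By (3), the added parameters affect no function of $R_{V^*}$. Let $S\subseteq V^*$ be intrinsic. Each varied device is silent or is not contained in $S$. So $Q_S$ is unchanged, by Lemma 9 and (3).

Now let $S\not\subseteq V^*$ be intrinsic, and let $x$ be reduced. By (3) and (4), the change in $Q_S(x)$ is

$$(\eta'/2)^{|S|}\,t_{S,x}+P_{S,x}.$$

Here $P_{S,x}$ is a polynomial without constant term. It involves only the original parameters and the $t_{S',x'}$ with $S'\subsetneq S$. Set these changes to zero and solve in order of increasing $|S|$. The solutions are polynomials in the original parameters that vanish at zero, so they lie in $[-1,1]$ near zero. Then $\theta$ is unchanged, and by Lemma 7 so are the data. ∎

*Proof of Theorem 4(c).* Each district of a $\mathcal Z$-core either recants in it or is not intrinsic. In the first case its device is silent. In the second, Lemma 8(iii) applies. So Lemma 12 gives models with the original data for all $(t_1,\dots,t_k)$ near zero. By Lemma 11, $\psi$ is a nonconstant polynomial in these parameters, and therefore varies among those models. ∎

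## A.7 Remaining Proofs

*The second sentence of part (a) in Theorems 1 and 4.* Suppose some district of $\mathcal G_{V^*}$ is recanting or not intrinsic. Choose a state $\xi_w$ for each $w\in V^*$, with $\xi_w=y_w$ for outcomes. We construct deterministic response functions and one device $g$ such that $h$ is the product of the switches of $g$ whenever all of $C_g$ runs $g$.

*Case 1: no vertex is split.* Let $D$ be a district that is recanting or not intrinsic, and give each member of $D$ one switch. Each $w\in V^*$ outputs $\xi_w$ if all of the following hold, and a different state otherwise:

- its treatment parents have the values prescribed by its copy;
- every other parent $u$ has value $\xi_u$;
- its switch, if it has one, is on.

Then $h$ is the product of the switches. If $D$ is recanting, the device on $D$ is silent. If $D$ is not intrinsic, it lies in no intrinsic subset of $V^*$, since it is a district of $\mathcal G_{V^*}$.

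*Case 2: some vertex $v$ is split.* Choose a path $u_0\to\dots\to u_m=v$, with $u_0\in A$, that belongs to the path set of one copy of $v$ but not of another. Give a copy of $u_i$ the bit $1$ if its path set contains $u_0\to\dots\to u_i$, and the bit $0$ otherwise. For $i\geq1$, its parent at $u_{i-1}$ has the same bit. At $u_0$ the bit indicates the active value.

Fix a topological order, and define the response functions as follows.

- The vertices $u_1,\dots,u_{m-1}$ relay the bit, each using two of its states. Choose the codes so that any outcome copy among them takes its target value.
- Every other $w\in V^*$ before $v$ outputs $\xi_w$.
- Vertex $v$ has switches $s_0,s_1$. On reading bit $b$, it outputs $\xi_v$ if and only if $s_b=1$.
- Each later $w\in V^*$ outputs $\xi_w$ if and only if each of its parents $u\in V^*$ at or after $v$ has value $\xi_u$.

Both bits occur among the copies of $v$, and each copy leads to an outcome copy. Hence $h=s_0s_1$. The device on $\{v\}$ is silent.

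In either case, let $r_w$ be the response function just defined, with any switches on. Outside $V^*$, choose $r_w$ arbitrarily. Let each vertex independently use $r_w$ with probability $1-\varepsilon$, and a uniformly random constant otherwise. The resulting data are $\varepsilon$-regular.

Install $g$ with $\eta=\varepsilon/(2\max_v|\mathcal X_v|)$, together with the devices of Lemma 12. They fit within the random part of each kernel, so we may choose residuals under which each vertex still uses $r_w$ with probability $1-\varepsilon$. If $g$ has $n$ switches, the coefficient of $t_g$ in $\psi$ is $\eta^{|C_g|}(2^{-n}+O(\varepsilon))$. This is nonzero for small $\varepsilon$. By Lemma 12, these data do not identify $\psi$. ∎

*Proof of Theorem 5.* Let $H$ be a graph on $\{1,\dots,n\}$ without isolated vertices. List its edges as $(i_j,i'_j)$ for $j\in\mathbb Z/m$, where $m\ge2$. Take treatments $A_1,\dots,A_n$, a variable $L$ with $k$ states, and binary variables $Z_j,Y_j$. The outcomes are the $Y_j$, and the edges are

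$$A_i\to L,\qquad L\to Z_j,\qquad L\to Y_j,\qquad Z_j\to Y_{j+1},\qquad Z_j\leftrightarrow Y_j.$$

Let $\pi$ consist of the paths $A_{i_j}\to L\to Z_j\to Y_{j+1}$ and $A_{i'_j}\to L\to Y_j$. Then $L$ has copies $L^1,\dots,L^n$, where only $A_i$ is active for $L^i$. The single copy of $Z_j$ reads $L^{i_j}$, and that of $Y_j$ reads $L^{i'_j}$. Every district recants, so the core contains all copies.

Suppose $H$ has a proper $k$-colouring. Give $L^i$ the cell consisting of its colour, and give the binary variables single-state cells. Each group has one copy, so spare cells exist. The boxes of the $L^i$ differ in their treatment coordinates. Condition 3 holds for $\{Z_j,Y_j\}$ because the two colours differ. So the marking is proper. The argument of Section A.5 uses room only to obtain a proper marking, and it shows that no regular data identify $\psi$.

Suppose $H$ has no proper $k$-colouring. Take any model with uniform data, and condition on $R_L$, which is independent of the other response functions. If $l_i$ is the value of $L^i$, the conditional probability of $Y(\pi)=y$ is

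$$\sum_z\prod_jP\big(Z_j(l_{i_j})=z_j,\;Y_j(l_{i'_j},z_{j-1})=y_j\big).$$

Some $j$ has $l_{i_j}=l_{i'_j}$. Its factor is an interventional probability and equals $1/4$. Now sum over $z_{j-1},z_{j-2},\dots,z_{j+1}$ in that order. Each sum turns one factor into an interventional probability of a single outcome, equal to $1/2$. The final sum over $z_j$ gives $2^{-m}$. So the uniform data identify $\psi$.

Taking $H$ to be the complete graph on $k+1$ vertices proves the first claim. Taking $k=3$ proves the second, since 3-colourability is NP-complete (Garey, Johnson & Stockmeyer, 1976). ∎

*Proof of Proposition 6.* Given regular data, install the devices $(S,x)$ for all nonempty bidirected-connected $S$ and all reduced $x$. As in Lemma 12, the equations (3) and (4) are triangular. They can therefore be solved for any sufficiently small change of $\theta$, so $\theta$ is interior.

Conversely, take any model, and independently replace each response function by a uniformly random constant with probability $\varepsilon$. The new data are $\varepsilon$-regular, and their factors are

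$$\sum_{S'\subseteq S}(1-\varepsilon)^{|S'|}\,Q_{S'}(x)\prod_{v\in S\setminus S'}\frac{\varepsilon}{|\mathcal X_v|}.$$

By Lemma 7, this defines a polynomial map $\Gamma_\varepsilon$ of $\theta$, with $\Gamma_0$ the identity. For small $\varepsilon>0$, the implicit function theorem gives $\theta_\varepsilon$ with $\Gamma_\varepsilon(\theta_\varepsilon)=\theta$, and $\theta_\varepsilon\to\theta$ as $\varepsilon\to0$. If $\theta$ is interior, some such $\theta_\varepsilon$ is attained by a model. Hence the data are regular. ∎

## References

Avin, C., Shpitser, I., & Pearl, J. (2005). Identifiability of path-specific effects. *IJCAI*.

Balke, A., & Pearl, J. (1994). Counterfactual probabilities: Computational methods, bounds and applications. *UAI*.

Bareinboim, E., Correa, J. D., Ibeling, D., & Icard, T. (2022). On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. ACM.

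Correa, J. D., Lee, S., & Bareinboim, E. (2021). Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics, 46*, 2623–2656.

Evans, R. J., & Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli, 25*.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science, 1*.

Ibeling, D., & Icard, T. (2021). A topological perspective on causal inference. *NeurIPS*.

Kallenberg, O. (2002). *Foundations of Modern Probability* (2nd ed.). Springer.

Kivva, Y., Mokhtarian, E., Etesami, J., & Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.

Levis, A. W., & Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

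Malinsky, D., Shpitser, I., & Richardson, T. (2019). A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*.

Miles, C., Kanki, P., Meloni, S., & Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. *Journal of Causal Inference, 5*.

Pearl, J. (2001). Direct and indirect effects. *UAI*.

Robins, J. M., & Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology, 3*.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science, 37*. arXiv:1205.0241.

Shpitser, I., & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I., & Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics, 44*.

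Tchetgen Tchetgen, E. J., & VanderWeele, T. J. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology, 25*.

Tian, J., & Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Zhang, J., Tian, J., & Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.
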